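# INFINITE DIFFERENTIABILITY AND A POLYNOMIAL METHOD FOR STATIONARY POINTS OF STOCHASTIC GENERALIZED SEMI-INFINITE PROGRAMS WITH A SMOOTHLY PERTURBED CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the expected value model of generalized semi-infinite programming with smooth data and a convex lower level whose cost vector and right-hand side have a smooth, compactly supported density. We assume bounded index sets and a uniform Slater condition, but no linear independence, strict complementarity or second order condition. We prove that the model is a $C^\infty$ nonlinear program. For independent perturbations, its derivatives of each fixed order are bounded polynomially in the dimension, the size of the data and multipliers, and the inverse noise level. The CHKS smoothing converges with all derivatives, at the sharp rate $\varepsilon^2\log(1/\varepsilon)$ for general smooth integrands and at the rate $\varepsilon^2$ for the expected optimal value. From a strictly feasible point, a smoothing method finds a feasible $\eta$-Fritz John point with high probability, using work polynomial in the same quantities and $1/\eta$.

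**Key words:** *stochastic generalized semi-infinite programming, equilibrium constraint, monotone operator, smoothing method, complexity*

**Mathematics Subject Classification:** *90C15, 90C34, 90C31, 90C33*

## 1 Introduction

In generalized semi-infinite programming (GSIP), a decision $x\in\mathcal R^n$ must satisfy an inequality at every point of an index set that moves with $x$:

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x,u)\le0\ \ \forall u\in T(x).\tag{1.1}$$

Feasibility is thus decided by the optimal value of a lower level problem. Even when that problem is a linear program, its value may be nonsmooth in $x$ and its solution may jump.

Ling, Chen, Fukushima and Qi [15] introduced an expected value version of (1.1). They smoothed the lower level complementarity conditions by the Chen-Harker-Kanzow-Smale (CHKS) function, avoiding the strict complementarity used by Stein and Still [20]. They assumed finitely many scenarios, the linear independence constraint qualification (LICQ) and a definite Hessian of the Lagrangian. They obtained an $O(\varepsilon)$ smoothing error and, under further hypotheses, convergence of global solutions. Their work leaves open the treatment of continuous distributions and degenerate lower levels, the behavior of stationary points, and the cost of solving the model.

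In [15], randomness is regarded as an added difficulty. We show that a smooth distribution removes the nonsmoothness of the problem altogether. Consider

$$\min_x\ E_\omega[f(x,\omega)]\quad\text{s.t.}\quad V(x):=E_\omega[v(x,\omega)]\le0,\tag{1.2}$$

where $\omega=(a,b)\in\mathcal R^r\times\mathcal R^J$ and $v(x,\omega)$ is the optimal value of

$$Q(x,\omega):\qquad\max_u\ g(x,u)+a^Tu\quad\text{s.t.}\quad u\in T(x,\omega):=\{u\in U\mid h(x,u)\le b\}.$$

Here $U\subset\mathcal R^r$ is closed and convex with nonempty interior. Suppose that the data are $C^\infty$, $Q(x,\omega)$ is convex with bounded index sets and a uniform Slater condition, and $\omega$ has a $C^\infty$ density with compact support. We prove the following.

1. The function $V$ is $C^\infty$. So is the expectation of every bounded Borel function of the lower level primal-dual solution. The $k$th derivative is at most $c_k\Gamma^{7k}$ times a norm of the integrand. Here $\Gamma$ bounds the lower level dimension, the solutions, and the derivatives of the data and density. No curvature modulus or LICQ constant enters.
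2. For smooth integrands, the CHKS smoothing error is $O(\varepsilon^2\log(1/\varepsilon))$ locally in every $C^k$ norm. In the same norms, the smoothed constraint equals $V-\varepsilon^2\bar J+O(\varepsilon^3)$, where $\bar J(x)$ is the expected number of active constraints.
3. Given a strictly feasible point and uniform bounds near the feasible level set, a feasible $\eta$-Fritz John point can be found with high probability and with work polynomial in $n$, $\Gamma$ and $1/\eta$. For any fixed $k$, the number of lower level solves can be made to grow as $\eta^{-3-3/k}$, up to a logarithm.

Except for the statements specific to $V$, these results also hold for monotone equilibrium constraints with bounded solutions.

Low order smoothness of such expectations has a long history. Differentiability of expected linear recourse is classical [3], and Qi, Shapiro and Ling [16] studied semismoothness of integral functions. Claus [8] obtained Lipschitz gradients for bilevel linear programs with a random right-hand side. Khanduri et al. [14] used a random linear term to obtain differentiability for strongly convex, linearly constrained lower levels. When $x$ only translates the noise, the expectation is a convolution and is smooth [2]. In (1.2), however, $x$ may change the curvature and the constraint gradients.

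For fixed $x$, the usual regularity conditions hold for almost every perturbation [19]; see [13] for a recent bilevel study. This does not control the expectation, because the exceptional set carries the jumps. For example, the solution of $\max\{(x+a)u\mid |u|\le1\}$ has derivative zero almost surely, but its mean is not constant.

On the algorithmic side, Cui, Shanbhag and Yousefian [9] assume a strongly monotone lower level and, in the nonconvex case, obtain stationarity for a smoothed objective. The recent smoothing method of [7] works with a continuous lower level solution. For deterministic problems with a merely convex lower level, Chen, Xu and Zhang [6] prove hardness results for finding stationary points.

Our starting point is a change of variables through Robinson's normal map [17]. Changes of variables of this kind give the density of a randomly perturbed minimizer in statistics [5, 21]. We also use the integrability of minors of monotone maps, studied by Alberti and Ambrosio [1], and Spingarn's partial inverses [18]. The main new step is that $k$ derivatives of the Jacobian determinant are controlled by partial inverses in at most $2k$ coordinates. This makes the bounds polynomial in the dimension.

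Section 2 gives the reformulation and proves smoothness. Section 3 contains the derivative bounds and smoothing rates. Section 4 presents the algorithm, and Section 5 gives examples on sharpness.

We write $\|\cdot\|$ for Euclidean and operator norms, $\nabla$ for a transposed Jacobian, and $e_j$ for a coordinate vector. A matrix $A$ is *monotone* if $v^TAv\ge0$ for all $v$. The symbol $\partial_d$ denotes differentiation in $x$ along a unit vector $d$. Constants $c$ depend only on the order $k$ and may change from line to line.

## 2 An Integral Reformulation

In this section, we express lower level expectations as integrals whose integrands are smooth in $x$.

Let $x$ range over an open set $X\subset\mathcal R^n$. Put $m=r+J$, $w=(u,y)$, $\xi=(a,-b)$, $C=U\times\mathcal R^J_+$ and

$$F(x,w)=\big(-\nabla_ug(x,u)+\nabla_uh(x,u)y,\ -h(x,u)\big).\tag{2.1}$$

Let $N_U$ denote the normal cone to $U$. For $w\in C$ and $\varepsilon\ge0$, define

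$$\mathcal N_\varepsilon(w)=N_U(u)\times\{-s\mid s\ge0,\ y_js_j=\varepsilon^2,\ j=1,\dots,J\},$$

and consider

$$\xi\in F(x,w)+\mathcal N_\varepsilon(w),\qquad w\in C.\tag{2.2}$$

For $\varepsilon=0$ this is the KKT system of $Q(x,\omega)$. For $\varepsilon>0$ it is the CHKS smoothing used in [15]. Unless (2.1) is mentioned explicitly, $F$ may be any map satisfying the next two assumptions.

**Assumption A.** The map $F:X\times\mathcal R^m\to\mathcal R^m$ is $C^\infty$, and $A(x,w):=\nabla_wF(x,w)^T$ is monotone for $w\in C$. The vector $\xi$ has a density $\rho\in C^\infty(\mathcal R^m)$ with compact support $\Xi$.

**Assumption B.** There is $R>0$ such that, for all $x\in X$, $\xi\in\Xi$ and $\varepsilon\in[0,1]$, system (2.2) is solvable and all its solutions satisfy $\|w\|\le R$.

**Lemma 2.1.** *Let $g,h$ be $C^\infty$, with $g$ concave and each $h_j$ convex in $u\in U$, and let $\rho$ be as above. Suppose that there are $R_0,\kappa>0$ such that, for all $x\in X$ and $\xi\in\Xi$:*

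* *$\|u\|\le R_0$ and $|g(x,u)+a^Tu|\le R_0$ on $T(x,\omega)$;*
* *some $\bar u\in U$ satisfies $h_j(x,\bar u)\le b_j-\kappa$ for all $j$.*

*Then (2.1) satisfies Assumptions A and B with $R=R_0+(2R_0+J)/\kappa$.*

*Proof.* The symmetric part of $A$ has diagonal blocks $-\nabla^2_{uu}g+\sum_jy_j\nabla^2_{uu}h_j$ and $0$, and no other nonzero blocks. Hence $A$ is monotone.

For $\varepsilon=0$, a solution exists by compactness and the Slater condition. For $\varepsilon>0$, maximize $g+a^Tu+\varepsilon^2\sum_j\log(b_j-h_j)$ over $U$ and put $y_j=\varepsilon^2/(b_j-h_j)$.

At any solution, $u\in T(x,\omega)$, and $u$ maximizes $g+a^Tu+y^T(b-h)$ over $U$. Comparison with $\bar u$ gives $\kappa\sum_jy_j\le2R_0+J\varepsilon^2$. □

Write $z_u$ for the first $r$ components of $z\in\mathcal R^m$, and set

$$p_\varepsilon(t)=\tfrac12\big(t+\sqrt{t^2+4\varepsilon^2}\big),\qquad\Pi_\varepsilon(z)=\big(\mathrm{proj}_U(z_u),\,p_\varepsilon(z_{r+1}),\dots,p_\varepsilon(z_m)\big).$$

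The operator $\mathcal N_\varepsilon$ is the subdifferential of a closed convex function, and $\Pi_\varepsilon=(I+\mathcal N_\varepsilon)^{-1}$ is its proximal map. Thus $\Pi_\varepsilon$ is nonexpansive. Almost everywhere it has a symmetric Jacobian $P=P(z)$ with $0\preceq P\preceq I$. We often omit the subscript $\varepsilon$. Define

$$K(x,z)=F(x,\Pi(z))+z-\Pi(z).$$

The solutions of (2.2) correspond one-to-one, through $w=\Pi(z)$, to the solutions of $K(x,z)=\xi$. The Jacobian of $K(x,\cdot)$ and its determinant are

$$M=AP+I-P,\qquad D=\det M,$$

with $A=A(x,\Pi(z))$. Note that $\Pi$ and $P$ do not depend on $x$.

For $S\subset\{1,\dots,m\}$, let $\Delta_S$ be the determinant of the matrix whose $i$th row is that of $P$ for $i\in S$ and that of $M$ otherwise. In particular, $\Delta_\emptyset=D$. For fixed $P$, we regard $D$ as a polynomial in the entries of $A$.

**Lemma 2.2.** *Let $A$ be monotone and let $P$ be symmetric with $0\preceq P\preceq I$. Then all $\Delta_S$ are nonnegative, and*

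$$\left|\frac{\partial^lD}{\partial A_{i_1j_1}\cdots\partial A_{i_lj_l}}\right|\le\sum_{S\subset\{i_1,j_1,\dots,i_l,j_l\}}\Delta_S.\tag{2.3}$$

*Proof.* By continuity, we may assume that $A+A^T$ is positive definite. For every $v$,

$$(Pv)^TMv=(Pv)^TA(Pv)+v^TP(I-P)v\ge0.\tag{2.4}$$

If $Mv=0$, this gives $Pv=0$ and then $v=0$. The matrices $A$ under consideration form a convex set containing $I$, and $D=1$ at $A=I$. Hence $D>0$.

By (2.4), $N=PM^{-1}$ is monotone, so its principal minors are nonnegative. Factoring out $M$ on the right gives $\Delta_S=D\det N_{S,S}\ge0$.

For any matrix $B$, the Cauchy-Binet formula gives

$$\det(M+BP)=D\det(I+BN)=D\sum_{|S_1|=|S_2|}\det B_{S_1,S_2}\det N_{S_2,S_1}.$$

Let $S_0=\{i_1,j_1,\dots,i_l,j_l\}$ and $N_0=N_{S_0,S_0}$. The derivative in (2.3) is therefore zero or $\pm D$ times a minor of $N_0$. Since $N_0$ is monotone, $(I+N_0)^T(I+N_0)\succeq I+N_0^TN_0$. Thus

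$$\det(I+N_0^TN_0)\le\det(I+N_0)^2.$$

The left side is the sum of the squares of all minors of $N_0$. Each minor is consequently bounded in absolute value by $\det(I+N_0)=\sum_{S\subset S_0}\det N_{S,S}$. Multiplying by $D$ proves (2.3). □

We shall use the area formula [12]: for locally Lipschitz $H:\mathcal R^m\to\mathcal R^m$ and Borel $\varphi\ge0$,

$$\int\varphi(z)\,|\det\nabla H(z)|\,dz=\int\sum_{z\in H^{-1}(q)}\varphi(z)\,dq.$$

**Lemma 2.3.** *Suppose that Assumption A holds, and fix $x$, $\varepsilon$ and $S$. Let $H_S(z)$ have components $\Pi_i(z)$ for $i\in S$ and $K_i(x,z)$ for $i\notin S$. Then almost every point has at most one preimage under $H_S$. For Borel $\psi\ge0$,*

$$\int\psi(H_S(z))\,\Delta_S\,dz\le\int\psi(q)\,dq.\tag{2.5}$$

*Proof.* Let $H'=H_{S^c}$. Monotonicity of $F+\mathcal N_\varepsilon$ gives

$$(H_S(z)-H_S(z'))^T(H'(z)-H'(z'))=(\Pi(z)-\Pi(z'))^T(K(x,z)-K(x,z'))\ge0.$$

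Let $Z_i$ be the set of $q$ for which $H'_i$ takes more than one value on $H_S^{-1}(q)$. This set is $\sigma$-compact. As $q$ moves along a line parallel to $e_i$, the intervals spanned by these values have disjoint interiors. So $Z_i$ meets each such line in a countable set, and it is null by Fubini's theorem.

Outside $\bigcup_iZ_i$, the value $H_S(z)$ determines $H'(z)$. It therefore determines $\Pi(z)$ and $K(x,z)$, and hence $z$. The Jacobian determinant of $H_S$ is $\Delta_S\ge0$, so the area formula gives (2.5). □

A *test function* is a Borel function $\phi(x,w,\xi)$ that is $C^\infty$ in $(x,\xi)$ and is locally bounded together with these derivatives. No continuity in $w$ is required.

**Theorem 2.1.** *Suppose that Assumptions A and B hold. For each $x\in X$ and $\varepsilon\in[0,1]$, the solution $w_\varepsilon(x,\xi)$ of (2.2) is almost surely unique. The corresponding $z$ has density $\pi(x,z)=\rho(K)D$. For every test function,*

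$$V_\phi^\varepsilon(x):=E[\phi(x,w_\varepsilon(x,\xi),\xi)]=\int\phi(x,\Pi(z),K(x,z))\,\rho(K(x,z))\,D\,dz,\tag{2.6}$$

*and $V^\varepsilon_\phi\in C^\infty(X)$. This includes the unsmoothed function $V_\phi:=V_\phi^0$.*

*Proof.* Lemma 2.3 with $S=\emptyset$ and Assumption B give exactly one solution for almost every $\xi\in\Xi$. The area formula gives the density and (2.6). No absolute value is needed, because $D\ge0$.

For almost every fixed $z$, the integrand is $C^\infty$ in $x$. It vanishes unless $K\in\Xi$. In that case $\|\Pi(z)\|\le R$, and $z=\Pi(z)+K-F$ is bounded locally uniformly in $x$. Since $\|P\|\le1$, we may differentiate under the integral any number of times. □

Thus (1.2) is a special case of the $C^\infty$ nonlinear program

$$\tilde P:\qquad\min_x\ V_0(x)\quad\text{s.t.}\quad V_1(x)\le0,$$

where $V_i=V_{\phi_i}$. It corresponds to $\phi_0=f$ and $\phi_1=g+a^Tu$. Other choices give stochastic bilevel and equilibrium constrained programs.

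Smoothness does not require additive noise. It suffices that the parameterization be ample in the sense of [10].

**Theorem 2.2.** *Let $F(x,w,\omega)$ and $\phi(x,w,\omega)$ be $C^\infty$, and let $\omega\in\mathcal R^s$ have a $C^\infty$ density $\rho$ with compact support $\Omega$. Suppose that $\nabla_wF$ is monotone on $X\times C\times\Omega$. Suppose also that the solution sets of $0\in F(x,w,\omega)+\mathcal N_0(w)$ are nonempty and uniformly bounded on $X\times\Omega$, and that $\nabla_\omega F$ has rank $m$ at every solution. Then the solution is almost surely unique for each $x$, and $E[\phi(x,w,\omega)]$ is $C^\infty$ on $X$.*

*Proof.* Fix $\bar x$. The triples $(w,t,\omega)$ with $t\in\mathcal N_0(w)$, $\omega\in\Omega$ and $F(\bar x,w,\omega)+t=0$ form a compact set. By the implicit function theorem, it has a finite cover by open boxes with the following property. In each box, for $x$ near $\bar x$, the equation $F+t=0$ is equivalent to $\omega'=\Theta(x,w,t,\omega'')$. Here $\omega'$ consists of $m$ coordinates of $\omega$, $\omega''$ consists of the others, and $\Theta$ is smooth.

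Choose smooth functions $\chi\ge0$, compactly supported in these boxes, whose sum is one near the compact set. By compactness, their sum is also one at all solution triples for $x$ near $\bar x$. Apply the area formula to $z\mapsto\Theta(x,\Pi_0(z),z-\Pi_0(z),\omega'')$. Using $D\ge0$, we get

$$\int\sum_{\text{solutions}}\chi\phi\rho\,d\omega=\iint\chi\phi\rho\,\frac{D}{|\det\nabla_{\omega'}F|}\,dz\,d\omega''.$$

The right side is finite and smooth in $x$, as in Theorem 2.1.

Taking $\phi=1$ shows that the solution set is almost surely finite. It is convex, being the solution set of a continuous monotone variational inequality, so it is almost surely a singleton. Summing over $\chi$ proves the theorem. □

## 3 Derivative Bounds and Smoothing Approximation for $\tilde P$

From now on, Assumptions A and B are in force. A direct estimate of the derivatives of (2.6) is exponential in $m$. In this section we prove polynomial bounds and use them to analyze the smoothing. Let $W=\{w\in C\mid\|w\|\le3R\}$.

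**Definition 3.1.** *A number $\Gamma\ge\max\{2,m,R\}$ is a data bound of order $k$ if:*

1. *$\|\xi\|\le\Gamma$ on $\Xi$;*
2. *$\|\partial_d^iF\|\le\Gamma$ and $\|\partial_d^iA\|\le\Gamma$ on $X\times W$, for all unit $d$ and $0\le i\le k$;*
3. *for every index set $S$ and multi-index $\alpha$ with $|\alpha|\le k$,*
$$\int\sup_{\xi_S}|\partial^\alpha\rho(\xi)|\,d\xi_{S^c}\le\Gamma^{|\alpha|+|S|}.$$

Data bounds of every order exist on each relatively compact open subset of $X$. For a product density $\prod_i\rho_i(\xi_i)$, condition 3 holds if $\|\rho_i^{(l)}\|_\infty\le\Gamma^{l+1}$ and $\|\rho_i^{(l)}\|_{L^1}\le\Gamma^l$ for $l\le k$. Thus independent perturbations of a fixed smooth shape and width $\sigma$ require only that $\Gamma$ exceed a constant multiple of $1/\sigma$.

Let $\|\phi\|_k$ be the supremum on $X\times W\times\Xi$ of the norms of the derivatives of $\phi$ in $(x,\xi)$ of orders $0,\dots,k$.

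**Proposition 3.1.** *Let $\Gamma$ be a data bound of order $k$, and let $\psi$ be a test function. Let $D'$ be a partial derivative of $D$ of order $q\in\{0,1\}$ in the entries of $A$. Put $G(x,z)=\psi(x,\Pi(z),K)\rho(K)D'$. For $x\in X$ and $\varepsilon\in[0,1]$,*

$$\int|\partial_d^kG|\,dz\le c\,\Gamma^{7k+4q}\|\psi\|_k.\tag{3.1}$$

*If $\varepsilon>0$, $j>r$ and $\chi\ge0$ is Borel, then*

$$\int|\partial_d^kG|\,\chi(z_j)\,dz\le c\,\Gamma^{7k+4q+9}\|\psi\|_k\int_{-3\Gamma}^{3\Gamma}\chi(t)\,dt.\tag{3.2}$$

*Proof.* Only points with $K\in\Xi$ contribute. At these points $\|\Pi(z)\|\le R$ and $\|z\|\le3\Gamma$.

By the Leibniz rule, it suffices to estimate $\partial_d^i[\psi\rho(K)]\,\partial_d^lD'$ for $i+l=k$. Set $\bar\rho_i=\sum_{|\alpha|\le i}|\partial^\alpha\rho|$. The $x$-derivatives of $K$ are those of $F$, so

$$|\partial_d^i[\psi\rho(K)]|\le c\,\Gamma^i\|\psi\|_k\,\bar\rho_i(K).$$

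By the chain rule, $\partial_d^lD'$ is a sum of at most $cm^{2l}$ terms. Each is a partial derivative of $D$ of order at most $l+q$, times a coefficient bounded by $c\Gamma^l$. By Lemma 2.2, each such partial derivative is bounded by at most $c$ determinants $\Delta_S$ with $|S|\le2(l+q)$.

Apply (2.5) to the product of $\sup_{\xi_S}\bar\rho_i$ and the indicator of $w_S\in[-R,R]^{|S|}$. There are at most $cm^i$ multi-indices in $\bar\rho_i$, so

$$\int\bar\rho_i(K)\Delta_S\,dz\le(2R)^{|S|}\,cm^i\,\Gamma^{i+|S|}\le c\,\Gamma^{2i+2|S|}.$$

The total exponent of $\Gamma$ is at most $i+3l+2i+4(l+q)\le7k+4q$. This proves (3.1).

For (3.2), delete row and column $j$ from $A$ and $P$, and let $\hat D,\hat\Delta_S$ be the determinants for the resulting pair. The only nonzero entry in row or column $j$ of $P$ is $p'=p'(z_j)\in(0,1)$. Expanding $D$ along row and column $j$ gives

$$D=(p'A_{jj}+1-p')\hat D-p'\sum_{s,t\ne j}A_{sj}A_{jt}\frac{\partial\hat D}{\partial A_{st}}.$$

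Thus a partial derivative of $D$ of order at most $l+q$ is a sum of at most $cm^2$ partial derivatives of $\hat D$. These have order at most $l+q+1$ and coefficients bounded by $c\Gamma^2$. Lemma 2.2 bounds each by at most $c$ determinants $\hat\Delta_S$ with $j\notin S$ and $|S|\le2(l+q+1)$.

Moreover, $\hat\Delta_S=\Delta_{S\cup\{j\}}/p'(z_j)$. Apply (2.5) with $S\cup\{j\}$ and substitute $w_j=p(t)$. This gives

$$\int\bar\rho_i(K)\chi(z_j)\hat\Delta_S\,dz\le c\,\Gamma^{2i+2|S|+1}\int_{-3\Gamma}^{3\Gamma}\chi(t)\,dt.$$

The total exponent is now at most $i+3l+4+2i+4(l+q+1)+1\le7k+4q+9$. □

Taking $q=0$ in (3.1) gives our main estimate.

**Theorem 3.1.** *Suppose that Assumptions A and B hold and $\Gamma$ is a data bound of order $k$. For every test function $\phi$, unit vector $d$, $x\in X$ and $\varepsilon\in[0,1]$,*

$$|\partial_d^kV_\phi^\varepsilon(x)|\le c\,\Gamma^{7k}\|\phi\|_k.$$

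The example in Section 1 shows that differentiating the lower level solution can give a biased gradient. Formula (2.6) supplies an unbiased one.

**Corollary 3.1.** *Let $\Gamma$ be a data bound of order 3, and let $X$ contain the closed unit ball about $x$. At the random solution $z$, put*

$$Y=\nabla_x[\phi(x,\Pi(z),K(x,z))]+\phi\,\nabla_x\log\pi(x,z),$$

*where $z$ is held fixed in both derivatives. Then $E[Y]=\nabla V^\varepsilon_\phi(x)$ and $E\|Y\|^2\le cn\Gamma^{21}\|\phi\|_1^2$.*

*Proof.* Since $\pi\ge0$, its $x$-gradient vanishes wherever $\pi$ does. Differentiating (2.6) gives the first claim.

Put $\beta(t)=\pi(x+td,z)$ and $H=2\beta(0)+\max_{|t|\le1}|\beta''(t)|$. If $\beta(0)>0$, Taylor's formula at $t=\pm\sqrt{2\beta(0)/H}$ and $\beta\ge0$ give $\beta'(0)^2/\beta(0)\le2H$. Also $\max|\beta''|\le\int_{-1}^1(|\beta''|+|\beta'''|)\,dt$, so (3.1) gives $\int H\,dz\le c\Gamma^{21}$. Sum over the coordinate directions, and note that the first term of $Y$ is bounded by $2\Gamma\|\phi\|_1$. □

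We now turn to the smoothing error. Put $\mu=\varepsilon^2$, and let a dot denote $\partial/\partial\mu$ at fixed $(x,z)$. With $\sigma_j=\sqrt{z_j^2+4\mu}$, we have

$$\dot\Pi=\sum_{j>r}e_j/\sigma_j,\qquad\dot K=(A-I)\dot\Pi.$$

Using the adjugate of $M$, define

$$\zeta=-(\mathrm{adj}\,M)\dot K,\qquad\theta=D\dot\Pi+P\zeta.$$

Formally, these are $D$ times the velocities of $z$ and $w$ along the smoothing path. They remain defined when $M$ is singular. Since $M=(A-I)P+I$, they satisfy

$$M\zeta+D\dot K=0,\qquad\zeta=(I-A)\theta.\tag{3.3}$$

**Proposition 3.2.** *Fix $x$. Let $\varphi(\mu,z,w,\xi)$ be smooth for $\mu>0$, and evaluate it and its partial derivatives at $w=\Pi(z)$, $\xi=K(x,z)$. For $0<\mu<1$,*

$$\frac d{d\mu}\int\varphi\,\rho(K)D\,dz=\int\rho(K)\big(\varphi_\mu D+\nabla_z\varphi^T\zeta+\nabla_w\varphi^T\theta\big)\,dz.\tag{3.4}$$

*Proof.* The Piola identity states that $\int\mathrm{tr}\big((\mathrm{adj}\,M)\nabla Z^T\big)dz=0$ for compactly supported vector fields $Z$. It holds for smooth $K$ and $Z$ [11, Section 8.1.4], and for locally Lipschitz ones by mollification.

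Let $\Phi(\mu,z)$ be the composite function $\varphi\rho(K)$. It is Lipschitz in $z$, with support in a fixed ball. Take $Z=\Phi\dot K$. Since $\dot D=\mathrm{tr}\big((\mathrm{adj}\,M)\nabla_z\dot K^T\big)$ almost everywhere, we obtain

$$\int\Phi\dot D\,dz=\int\nabla_z\Phi^T\zeta\,dz.$$

The left side of (3.4) therefore equals $\int(\dot\Phi D+\nabla_z\Phi^T\zeta)\,dz$. When the chain rule is applied, the coefficient of $\nabla_\xi(\varphi\rho)$ is $D\dot K+M\zeta=0$. The remaining terms give (3.4). □

**Theorem 3.2.** *Suppose that Assumptions A and B hold and $\Gamma$ is a data bound of order $k$. Let $x\in X$ and $0<\varepsilon\le1$.*

*(1) If $\phi$ is $C^\infty$ in all its variables, then*

$$|\partial_d^k(V^\varepsilon_\phi-V_\phi)(x)|\le c\,\Gamma^{7k+17}\|\nabla_w\phi\|_k\ \varepsilon^2\log(\Gamma/\varepsilon).$$

*(2) Let $F$ be given by (2.1) and let $\phi=g+a^Tu$, so that $V_\phi=V$. Let $\bar J(x)$ be the expected number of constraints $h_j\le b_j$ that are active at the solution of $Q(x,\omega)$. Then*

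$$|\partial_d^k(V_\phi^\varepsilon-V+\varepsilon^2\bar J)(x)|\le c\,\Gamma^{7k+19}\varepsilon^3.$$

*Proof.* For $\mu$ bounded away from zero, the integrals below may be differentiated in $x$ as in Theorem 2.1. As $\mu\downarrow0$, we have $\Pi_\varepsilon\to\Pi_0$, and their Jacobians converge boundedly almost everywhere. Dominated convergence in (2.6) gives $\partial_d^kV_\phi^\varepsilon\to\partial_d^kV_\phi$. It therefore suffices to bound derivatives in $\mu$ and integrate from zero.

Write $\theta=\sum_{j>r}\theta^j/\sigma_j$ and $\zeta=\sum_{j>r}\zeta^j/\sigma_j$, where

$$\theta^j=De_j-P(\mathrm{adj}\,M)(A-I)e_j,\qquad\zeta^j=(I-A)\theta^j.$$

We have $(P\,\mathrm{adj}\,M)_{ts}=\partial D/\partial A_{st}$. Hence each component of $\theta^j$ is a sum of at most $2m$ terms $\psi D'$ with $q\le1$ and $\|\psi\|_k\le c\Gamma$. Each component of $\zeta^j$ is a sum of at most $2m^2$ such terms with $\|\psi\|_k\le c\Gamma^2$.

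(1) By (3.4),

$$\partial_\mu V^\varepsilon_\phi=\sum_{j>r}\int\frac{\rho(K)\nabla_w\phi^T\theta^j}{\sigma_j}\,dz.$$

There are at most $2m^3$ terms. Applying (3.2) with $\chi(t)=(t^2+4\mu)^{-1/2}$ gives

$$|\partial_\mu\partial_d^kV_\phi^\varepsilon|\le c\,\Gamma^{7k+17}\|\nabla_w\phi\|_k\log(\Gamma/\sqrt\mu).$$

Integration over $(0,\varepsilon^2)$ proves (1).

(2) At $\xi=K(x,z)$ we have $\nabla_u\phi=\nabla_uh\,y+(z_u-u)$. The projection onto $U$ is constant along the ray from $u$ through $z_u$. Its symmetric Jacobian therefore annihilates $z_u-u$, and so $(z_u-u)^T\theta_u=0$. By (2.1) and (3.3),

$$\nabla_w\phi^T\theta=-\sum_{i>r}w_i(A\theta)_i=\sum_{i>r}w_i(\zeta_i-\theta_i).$$

For $i>r$ we have

$$\theta_i=\frac D{\sigma_i}+p'(z_i)\zeta_i,\qquad\frac{w_i}{\sigma_i}=p'(z_i),\qquad w_i(1-p'(z_i))=\frac\mu{\sigma_i}.$$

Put $\bar J_\mu=\sum_{i>r}\int p'(z_i)\rho(K)D\,dz$. Applying (3.4) to $\phi$ and to $p'(z_i)$ gives

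$$\partial_\mu V_\phi^\varepsilon+\bar J_\mu=\mu\sum_{i,j>r}\int\frac{\rho(K)\zeta^j_i}{\sigma_i\sigma_j}\,dz,$$

$$\partial_\mu\bar J_\mu=\sum_{i>r}\int\rho(K)\Big(-\frac{z_i}{\sigma_i^3}D+\frac{2\mu}{\sigma_i^3}\sum_{j>r}\frac{\zeta_i^j}{\sigma_j}\Big)dz.$$

Now $|z_i|/\sigma_i^3\le\sigma_i^{-2}$, $2\mu/\sigma_i^3\le\sigma_i^{-1}$ and $(\sigma_i\sigma_j)^{-1}\le\sigma_i^{-2}+\sigma_j^{-2}$. Apply (3.2) with $\chi(t)=(t^2+4\mu)^{-1}$, whose integral is at most $2\mu^{-1/2}$. There are at most $cm^4$ terms, each with $\|\psi\|_k\le c\Gamma^2$. Therefore

$$|\partial_d^k(\partial_\mu V_\phi^\varepsilon+\bar J_\mu)|\le c\,\Gamma^{7k+19}\mu^{1/2},\qquad|\partial_\mu\partial_d^k\bar J_\mu|\le c\,\Gamma^{7k+19}\mu^{-1/2}.$$

As $\mu\downarrow0$, the function $\bar J_\mu$ and its $x$-derivatives converge to those of $E\,\#\{i>r\mid z_i>0\}$, taken at $\varepsilon=0$. This limit is $\bar J$, because $z$ has a density and so $z_i\ne0$ almost surely. Integrating the second bound gives $|\partial_d^k(\bar J_\mu-\bar J)|\le c\Gamma^{7k+19}\mu^{1/2}$. Inserting this in the first bound and integrating proves (2). □

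## 4 Algorithm and Its Complexity Analysis

In this section, $\phi_0$ and $\phi_1$ are $C^\infty$ in all variables. We first consider smoothed problems of the kind used in [15]:

$$\tilde P(\varepsilon,\delta):\qquad\min_x\ V_0^\varepsilon(x)\quad\text{s.t.}\quad V_1^\varepsilon(x)\le\delta.$$

They need not be solved globally. Call a KKT point *second order stationary* if the Hessian of the Lagrangian is positive semidefinite on the orthogonal complement of the active constraint gradient. This complement is the whole space when the constraint is inactive.

**Theorem 4.1.** *Suppose that Assumptions A and B hold. Let $x^t$ be a KKT point of $\tilde P(\varepsilon_t,\delta_t)$, with $\varepsilon_t,\delta_t\to0$ and $x^t\to\bar x\in X$. If $V_1(\bar x)=0$, assume that $\nabla V_1(\bar x)\ne0$. Then $\bar x$ is a KKT point of $\tilde P$. If each $x^t$ is second order stationary, so is $\bar x$.*

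*Proof.* By Theorem 3.2, both functions converge in $C^2$ near $\bar x$. In particular, $\bar x$ is feasible. If $V_1(\bar x)<0$, the constraint is eventually inactive and we pass to the limit.

Otherwise, $\nabla V_1(\bar x)\ne0$ forces the multipliers to converge, which gives the KKT conditions. Every vector orthogonal to $\nabla V_1(\bar x)$ is a limit of vectors orthogonal to $\nabla V_1^{\varepsilon_t}(x^t)$. Hence the second order condition also passes to the limit. □

We next give a finite method. Call $x$ a *feasible $\eta$-Fritz John point* if $V_1(x)\le0$ and there is $\lambda\in[0,1]$ such that

$$\|(1-\lambda)\nabla V_0(x)+\lambda\nabla V_1(x)\|\le\eta,\qquad\lambda=0\ \text{ if }V_1(x)<-\eta.$$

Fix an integer $k\ge1$ and numbers $\eta,\beta\in(0,1)$.

**Assumption C.** A data bound $\Gamma$ of order $k+1$ is known, with $\|\phi_i\|_{k+1}\le\Gamma$ and $\|\nabla_w\phi_i\|_0\le\Gamma$ for $i=0,1$. A point $x^0\in X$ with $V_1(x^0)\le-\eta$ is given. The set $X$ contains the closed unit ball about each feasible $x\in X$ with $V_0(x)\le V_0(x^0)$.

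The lower level is solved by an explicit iteration. For $\varepsilon,\nu\in(0,1)$, put $\gamma=\nu/(4\Gamma^2)$ and

$$w^0=\Pi_0(0),\qquad w^{l+1}=\Pi_{\varepsilon\sqrt\gamma}\big(w^l-\gamma(F(x,w^l)+\nu w^l-\xi)\big).\tag{4.1}$$

**Proposition 4.1.** *Under Assumptions A–C, for $x\in X$ and $\xi\in\Xi$, the iterates (4.1) lie in $W$. Moreover,*

$$|E[\phi_i(x,w^l,\xi)]-V_i(x)|\le c\,\Gamma^{19}(\varepsilon+\nu)+4\Gamma^2e^{-l\gamma\nu/2}.$$

*Proof.* Let $\mathcal G$ be the iteration map. Since $\gamma\mathcal N_\varepsilon=\mathcal N_{\varepsilon\sqrt\gamma}$, its fixed points are the solutions of (2.2) with $F$ replaced by $F+\nu w$. The latter map is $\nu$-strongly monotone and $2\Gamma$-Lipschitz on $W$. Hence $\mathcal G$ has Lipschitz constant at most $\sqrt{1-\gamma\nu}\le1-\gamma\nu/2$ there.

Let $\bar w$ solve (2.2). Then $\|\mathcal G(\bar w)-\bar w\|\le\gamma\nu R$. So $\mathcal G$ maps $\{w\in C\mid\|w-\bar w\|\le2R\}$ into itself. This set lies in $W$ and contains $w^0$. Thus a fixed point $w_\nu$ exists, and

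$$\|w^l-w_\nu\|\le4Re^{-l\gamma\nu/2}.$$

Strong monotonicity makes $w_\nu$ the only solution in $C$. Monotonicity of $F+\mathcal N_\varepsilon$ gives $w_\nu^T(w_\nu-\bar w)\le0$, and hence $\|w_\nu\|\le R$. The same argument applies for every $\varepsilon\in[0,1]$.

Now fix $x$ and regard $\nu\in(0,1)$ as the decision variable. The family $F+\nu w$ satisfies Assumptions A and B, with data bound $4\Gamma$ of order one. By Theorem 3.1, $E[\phi_i(x,w_\nu,\xi)]$ is $c\Gamma^8$-Lipschitz in $\nu$. By (2.6), it tends to $V_i^\varepsilon(x)$ as $\nu\downarrow0$.

Finally, Theorem 3.2(1) and $\log(\Gamma/\varepsilon)\le\Gamma/\varepsilon$ give $|V_i^\varepsilon-V_i|\le c\Gamma^{19}\varepsilon$. Adding the three errors proves the claim. □

The algorithm combines high order models, as in [4], with feasible directions [22]. For a sufficiently large constant $c_*$ depending only on $k$, set

$$\Lambda=c_*n^k\Gamma^{7k+8},\qquad\tau=\Big(\frac\eta{32\Lambda}\Big)^{1/k},\qquad\delta=\tau^{k+1},\qquad\varepsilon=\nu=\frac\delta{c_*\Gamma^{19}},$$

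$$L=\Big\lceil\frac{8\Gamma^2}{\delta^2}\log\frac{8(n+1)^k}{\delta\beta}\Big\rceil,\qquad l_*=\Big\lceil\frac2{\gamma\nu}\log\frac{16\Gamma^2}\delta\Big\rceil,\qquad s_*=\Big\lceil\frac{4\Lambda}\eta\Big\rceil.$$

A *lower level solve* means $l_*$ steps of (4.1).

**Algorithm 4.1.** *For $t=0,1,\dots$, perform the following steps.*

*Step 1. At each point $x=x^t+\tau\alpha/k$, where $\alpha$ is a multi-index with $|\alpha|\le k$, draw $L$ fresh samples of $\xi$. Perform a lower level solve for each sample, and average $\phi_i(x,w^{l_*},\xi)$ for $i=0,1$.*

*Step 2. Let $\hat V_0,\hat V_1$ be the polynomials of degree at most $k$ that interpolate these averages.*

*Step 3. Starting from $x=x^t$, repeat the following $s_*$ times. Put $\mathcal I=\{0,1\}$ if $\hat V_1(x)\ge-\eta/2$, and $\mathcal I=\{0\}$ otherwise. Let $v$ be the shortest vector in the convex hull of $\{\nabla\hat V_i(x)\mid i\in\mathcal I\}$. If $\|v\|\le\eta/2$, stop and return $x$. Otherwise replace $x$ by $x-(\tau/s_*)v/\|v\|$.*

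*Step 4. Set $x^{t+1}=x$.*

**Theorem 4.2.** *Suppose that Assumptions A–C hold. With probability at least $1-\beta$, Algorithm 4.1 returns a feasible $\eta$-Fritz John point of the unsmoothed problem $\tilde P$ after at most*

$$c\,n^k\Gamma^2\Big(\frac\Lambda\eta\Big)^{3+3/k}\log\frac{\Lambda}{\eta\beta}$$

*lower level solves. On this event, for fixed $k$, the total number of samples, evaluations of $F$ and $\phi_i$, projections onto $U$, arithmetic operations and square roots is polynomial in $n$, $\Gamma$, $1/\eta$ and $\log(1/\beta)$.*

*Proof.* We show by induction that

$$V_0(x^t)\le V_0(x^0)-t\eta\tau/8,\qquad V_1(x^t)\le-\eta\tau/8.\tag{4.2}$$

This holds for $t=0$. Whenever it holds, the closed ball $B_t$ of radius $\tau\le1$ about $x^t$ lies in $X$. This ball contains the grid and all iterates of Step 3.

By Proposition 4.1, each average has bias at most $\delta/2$. By Hoeffding's inequality, conditionally on the past, its sampling error exceeds $\delta/2$ with probability at most $2\exp(-L\delta^2/(8\Gamma^2))$. The first $\lfloor2/\delta\rfloor$ iterations use at most $4(n+1)^k/\delta$ averages. With probability at least $1-\beta$, all of them are therefore within $\delta$ of the true values. We work on this event.

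Newton's forward difference formula on the grid has at most $(n+1)^k$ terms. Each basis polynomial involves at most $k$ variables. Consequently, the interpolant of data bounded by $\delta'$ has $j$th derivative at most $cn^k\delta'\tau^{-j}$ on $B_t$, for $j=0,1,2$.

By Theorem 3.1 and polarization, the derivatives of $V_i$ up to order $k+1$ have norm at most $c\Gamma^{7k+8}$. Apply the interpolation bound to the averages minus the degree $k$ Taylor polynomial of $V_i$ at $x^t$. For $c_*$ large, we obtain on $B_t$

$$|\hat V_i-V_i|\le\frac{\eta\tau}{32},\qquad\|\nabla\hat V_i-\nabla V_i\|\le\frac\eta{32},\qquad\|\nabla\hat V_i\|,\ \|\nabla^2\hat V_i\|\le\Lambda.\tag{4.3}$$

A move in Step 3 has length $\tau/s_*\le\eta/(4\Lambda)$. For $i\in\mathcal I$, we have $\nabla\hat V_i^Tv\ge\|v\|^2$, so the move lowers $\hat V_i$ by at least $\eta\tau/(4s_*)$. If $1\notin\mathcal I$, then $\hat V_1\le-\eta/4$ after the move. After $s_*$ moves,

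$$\hat V_0(x^{t+1})\le\hat V_0(x^t)-\frac{\eta\tau}4,\qquad\hat V_1(x^{t+1})\le\max\Big\{\hat V_1(x^t)-\frac{\eta\tau}4,\,-\frac\eta4\Big\}.$$

Together with (4.3), this proves (4.2) for $t+1$.

Since $|V_0|\le\Gamma$ and $\eta\tau=32\Lambda\delta$, at most $1/(2\delta)$ iterations can be completed. The algorithm thus stops within the iterations covered by the probability estimate.

The returned point satisfies $\hat V_1(x)\le\max\{\hat V_1(x^t),-\eta/4\}$, so it is feasible by (4.2) and (4.3). The stopping test and (4.3) give the Fritz John conditions.

There are at most $2(n+1)^kL/\delta$ lower level solves, which gives the stated bound. The numbers $l_*$ and $s_*$, and the cost of forming and evaluating the interpolants, are polynomial. □

## 5 Final Remarks

We have shown that, under Assumptions A and B, the expected value model is a smooth nonlinear program and that the CHKS smoothing approximates all its derivatives. Under Assumption C, approximate stationary points can be computed with polynomial work.

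The data may also depend on a further random element that is independent of $\xi$ and has an arbitrary law, such as the finite scenario set of [15]. If the bounds are uniform in that element, the estimates can be integrated over it.

The algorithm does not certify global optimality. Its bounds deteriorate as the noise vanishes, so they do not conflict with [6]. We have not optimized the exponents of $\Gamma$. The following examples concern the rate in $\varepsilon$ and the role of the hypotheses.

**Example 5.1.** Let $U=[-5,5]$, $g=-u^2/2$ and $h=u$. Let $(a,b)$ have a smooth density supported in $[-1,1]^2$, and suppose that the density $\varrho$ of $a-b$ is positive at zero. System (2.2) gives $y=p_\varepsilon(a-b)$ and $u=a-y$. For $\phi=u$,

$$V_\phi-V_\phi^\varepsilon=E\left[\frac{2\varepsilon^2}{|a-b|+\sqrt{(a-b)^2+4\varepsilon^2}}\right]=(2\varrho(0)+o(1))\,\varepsilon^2\log(1/\varepsilon).$$

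Thus the rate in Theorem 3.2(1) cannot be improved in general.

**Example 5.2.** In each case, $x$ is a scalar near zero, and the random data have smooth densities with compact support.

(1) *Concavity cannot be omitted.* Let $U=[-1,1]$, $J=0$ and $g=x(1-u^2)$, with $\rho(0)>0$. For $x\le0$, we have $v=|a|$. For $x>0$, we have $v=|a|+(2x-|a|)_+^2/(4x)$. Hence $V(x)=V(0)+\frac43\rho(0)x_+^2+o(x^2)$, and $V$ is not $C^2$.

(2) *The noise in $b$ cannot be omitted.* Let $U=[-5,5]$ and $g=-u^2/2$, with constraints $u\le x$ and $u\le-x$, and let $a\in[1,2]$. Then $V(x)=-x^2/2-|x|E[a]$, which is not differentiable at zero.

(3) *The noise in $a$ cannot be omitted.* Let $a=0$ and $g=xu$, with constraints $-b_2\le u\le b_1$ and $b\in[1,2]^2$. Then $V(x)=x_+E[b_1]+(-x)_+E[b_2]$, which is not differentiable at zero.
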